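# Attention under Bounded Key–Query Similarity: A Short Proof via Anchor Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Token eviction shrinks the KV cache of a transformer by keeping a weighted subset of the context. Chen, Feng, Indyk, Kapralov, Kochetkova and Prokhorov determined how many tokens must be kept when all key/query cosine similarities lie in $[a,b]$ and the norms bound the logits by $R^2$. Up to lower-order factors, the answer for $n$ tokens is $\min\{n,e^{\kappa R^2}\}$, where $\kappa=\min\{b-a,(1+b)/2\}$. We give a simpler proof of their theorem for the full range of parameters. Its main step shows that the attention distribution of one *anchor query*, computed from the keys alone, bounds that of every other query token by token. This follows from Jensen's inequality and $4\langle x,y\rangle\le\|x+y\|^2$. The argument needs no total sensitivity bound, no convex relaxations and no per-token optimization, and it improves the constant in the upper bound.

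## 1 Introduction

A transformer stores a key and a value for every token it has processed, so its memory use grows with the context. Token eviction discards most of this key-value (KV) cache while approximately preserving attention. For keys $k_1,\dots,k_n$, values $v_1,\dots,v_n$ and a query $q$, all in $\mathbb R^d$, write

$$
p_i(q)=\frac{e^{\langle k_i,q\rangle/\sqrt d}}{\sum_{j=1}^n e^{\langle k_j,q\rangle/\sqrt d}},
\qquad
\operatorname{Attn}(K,V,q)=\sum_{i=1}^n p_i(q)\,v_i .
$$

We work in the model of Chen et al. (2026b). A *query-oblivious* algorithm reads the keys and values, and picks a random set $I\subseteq[n]$ with weights $w_i>0$. It later answers a query $q$ with

$$
\widehat{\operatorname{Attn}}(K,V,q)=\frac{\sum_{i\in I}w_ie^{\langle k_i,q\rangle/\sqrt d}\,v_i}{\sum_{i\in I}w_ie^{\langle k_i,q\rangle/\sqrt d}} .
$$

Each admissible query, fixed independently of the algorithm's randomness, must satisfy

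$$
\Pr\Big[\big\|\widehat{\operatorname{Attn}}(K,V,q)-\operatorname{Attn}(K,V,q)\big\|\le\varepsilon\Big]\ge\frac23 . \tag{1}
$$

An empty summary counts as a failure.

### 1.1 Our results

Let $r_k,r_q>0$ and $-1\le a<b\le1$ be known to the algorithm. The data satisfy $0<\|k_i\|\le r_k$ and $\|v_i\|\le1$, and the admissible queries are

$$
Q=\Big\{q:\ 0<\|q\|\le r_q,\quad a\le\frac{\langle k_i,q\rangle}{\|k_i\|\|q\|}\le b\ \text{ for all }i\in[n]\Big\}.
$$

Write $\mathbf{OPT}_{\mathsf{Attn}}$ for the least worst-case size $|I|$ with which (1) can be met for each $q\in Q$. Logarithms are natural. Set

$$
R^2=\frac{r_kr_q}{\sqrt d},\qquad \kappa=\min\Big\{b-a,\ \frac{1+b}2\Big\}\in(0,1].
$$

**Definition 1** (The two regimes; Chen et al., 2026b). The *uniform sampling regime* consists of the pairs with $a<0<b$ and $\kappa=b-a$. All other pairs form the *importance sampling regime*.

We prove their main theorem in the following explicit form.

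**Theorem 2.** *Let $\varepsilon\in(0,1/2]$, $n\ge2$ and $d\ge2+64\log n$, and put $\xi=2\sqrt{\log n/(d-2)}$.*

1. *In the uniform sampling regime,*
$$
\frac1{24}\min\big\{n,e^{(b-a)R^2}\big\}\,e^{-2\xi R^2}\ \le\ \mathbf{OPT}_{\mathsf{Attn}}\ \le\ \min\Big\{n,\Big\lceil\frac{36}{\varepsilon^2}\,e^{(b-a)R^2}\Big\rceil\Big\},
$$
*and uniform sampling attains the upper bound.*

2. *In the importance sampling regime,*
$$
\frac1{24}\min\big\{n,e^{\kappa R^2}\big\}\,e^{-2\xi R^2}\ \le\ \mathbf{OPT}_{\mathsf{Attn}}\ \le\ \min\Big\{n,\Big\lceil\frac{72}{\kappa\varepsilon^2}\,e^{\kappa R^2}\Big\rceil\Big\},
$$
*and importance sampling attains the upper bound.*

For fixed $\varepsilon,a,b$ and $d=\omega(\log n)$ we have $\xi=o(1)$, which gives the original statement with its factor $e^{-o(R^2)}$. The radii may depend on $n$, and the keys need not have equal norms.

The hardest part of the original proof is the upper bound in Item 2, and this is where our argument is new. Rescale so that the logits are $\langle k_i,q\rangle$ and all keys and queries have norm at most $R$. We find a single vector $z$, the *anchor query*, such that

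$$
p_i(q)\ \le\ p_i(z)\,e^{\|k_i+q\|^2/4}\qquad\text{for every }i\in[n]\text{ and }q\in\mathbb R^d. \tag{2}
$$

If $k_i$ and $q$ have norm $R$ and cosine at most $b$, the exponent is at most $\frac{1+b}2R^2$. So one can sample tokens from $p(z)$. This one anchor also covers shorter vectors when $b\ge-1/2$, and $O(1/\kappa)$ anchors suffice in general. The exponent $b-a$ comes from closed-form distributions that depend on the keys only through their norms.

### 1.2 Related work

**The original proof.** The only earlier proof of the theorem that we know is that of Chen et al. (2026b). It uses sensitivity sampling (Langberg and Schulman, 2010) and proceeds in two stages.

The first stage bounds the total sensitivity $\sum_i\sup_q p_i(q)$. It picks a maximizing query for every token and applies Jensen's inequality under sensitivity weights. It then estimates the resulting key–query covariance in two ways and averages the estimates.

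The second stage produces sampling scores. It bins keys and queries by norm, forms a convex relaxation for each pair of bins, and solves a program for each token and query bin. It then applies the first stage to every relaxation and sums over the bins.

Their Jensen step is the closest precursor of (2). Choosing the weights $p(z)$ makes the estimate hold pointwise, so the bound and the sampling distribution are obtained together. Table 1 compares the two proofs.

*Table 1: The upper bound in the importance sampling regime.*

| | Chen et al. (2026b) | This paper |
|---|---|---|
| Sampling distribution | approximate sensitivities on relaxed query sets | average of $O(1/\kappa)$ softmax distributions |
| Origin of $\frac{1+b}2$ | average of two covariance bounds | $4\langle x,y\rangle\le\lVert x+y\rVert^2$ |
| Convex programs | up to $n\lceil R^2\rceil$, constrained | $O(1/\kappa)$, unconstrained; at most one if $b\ge-\frac12$ |
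| Coefficient of $\varepsilon^{-2}e^{\kappa R^2}$ | $12288e^2/\kappa^2$ | $72/\kappa$ |

The uniform sampling argument and the hard instance below are due to Chen et al. (2026b). We only streamline the instance: one construction serves both regimes without sign cases, and one family of nearly orthogonal vectors supplies the keys, queries and values.

**Worst-case attention approximation.** Bounds without a similarity restriction appear in Liberty et al. (2026), Chen et al. (2026a) and Cohen (2026). That literature already bounds the attention denominator by centering the keys at their unweighted mean and applying Jensen's inequality; see, for example, Cohen (2026). We center at the mean under $p(z)$ instead.

**Importance sampling.** Lemma 1 is a vector-valued form of the standard error bound for self-normalized importance sampling (Agapiou et al., 2017, Theorem 2.1), and we include its proof. Geh et al. (2026) apply this estimator to eviction, with proposals built from observed attention scores. Mixing several proposals is also standard (Hesterberg, 1995). Our anchor is a proximal point, in the sense of Moreau (1965), of the log-partition function. We are not aware of an earlier statement of (2).

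## 2 Uniform sampling regime

### 2.1 Upper bound

Call a probability distribution $\pi$ on $[n]$ with positive entries *$S$-dominating* if

$$
p_i(q)\le S\pi_i\qquad\text{for all }i\in[n],\ q\in Q .
$$

Both regimes use the following sampler, which is that of Chen et al. (2026b) with a smaller constant.

> **Algorithm 1** (Sampling from an $S$-dominating distribution $\pi$).
> 1. Set $m=\lceil36S/\varepsilon^2\rceil$. If $m\ge n$, keep every token with weight $1$ and stop.
> 2. Draw $J_1,\dots,J_m$ independently from $\pi$.
> 3. Keep the drawn tokens. Each draw of token $i$ adds $1/\pi_i$ to its weight.

**Lemma 1** (Approximation guarantee). *Algorithm 1 keeps at most $\min\{n,\lceil36S/\varepsilon^2\rceil\}$ tokens and satisfies (1) for each $q\in Q$.*

The proof, in Appendix A, bounds the expected error by $2\sqrt{S/m}$.

If $a<0<b$, every logit of an admissible query lies in $[aR^2,bR^2]$, so $p_i(q)\le e^{(b-a)R^2}/n$. The uniform distribution is therefore $e^{(b-a)R^2}$-dominating, and Lemma 1 gives the upper bound in Item 1.

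### 2.2 Lower bound

We treat both regimes at once.

**Theorem 3** (Lower bound, Items 1 and 2). *Under the hypotheses of Theorem 2, for all $-1\le a<b\le1$,*

$$
\mathbf{OPT}_{\mathsf{Attn}}\ge\frac1{24}\min\{n,\Gamma\},\qquad\text{where }\Gamma=e^{(1-2\xi)\kappa R^2}.
$$

Since $\kappa\le1$, we have $\min\{n,\Gamma\}\ge\min\{n,e^{\kappa R^2}\}\,e^{-2\xi R^2}$, as Theorem 2 requires.

**Goal.** We build $m=\min\{n,\lceil\Gamma/16\rceil\}$ groups of tokens. Each group has a query that cannot be answered unless a token of that group is kept.

**Construction.** Split $\mathbb R^d=\mathbb R^{d-2}\oplus\mathbb R^2$. The first summand contains unit vectors $u_1,\dots,u_m$ with $|\langle u_i,u_j\rangle|\le\xi$ for $i\ne j$. Indeed, take independent uniform sign vectors scaled to unit length. By Hoeffding's inequality, a given pair violates the bound with probability at most $2e^{-(d-2)\xi^2/2}=2/n^2$, and there are fewer than $n^2/2$ pairs.

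Let $\alpha=\kappa/(1+\xi)$. The inequalities $b\le1$ and $\alpha\le(1+b)/2$ give $|b-\alpha|\le1-\alpha$. Hence the second summand contains vectors $f,g$ with

$$
\|f\|^2=\|g\|^2=1-\alpha,\qquad\langle f,g\rangle=b-\alpha .
$$

For $i\in[m]$ define

$$
k_i=r_k(\sqrt\alpha\,u_i+f),\qquad q_i=r_q(\sqrt\alpha\,u_i+g),\qquad v_i=u_i .
$$

These have norms $r_k$, $r_q$ and $1$. Group $i$ consists of $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ copies of $(k_i,v_i)$, with $n$ tokens in total.

**Verifying the inner products.** The cosine between $k_j$ and $q_i$ is $c_{ji}=b-\alpha(1-\langle u_j,u_i\rangle)$. Thus $c_{ii}=b$, and for $j\ne i$,

$$
a\ \le\ b-\kappa\ \le\ c_{ji}\ \le\ b-\frac{1-\xi}{1+\xi}\,\kappa\ \le\ b-(1-2\xi)\kappa. \tag{3}
$$

The assumption on $d$ says that $\xi\le1/4$, so every $q_i$ is admissible. Appendix B deduces Theorem 3 from (3).

## 3 Importance sampling regime

### 3.1 Upper bound

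By Lemma 1, we only need a dominating distribution. In this section and in Appendix C, multiply the keys by $R/r_k$ and the queries by $R/r_q$. Cosines are unchanged, keys and admissible queries have norm at most $R$, and the original attention weights become $p_i(q)\propto e^{\langle k_i,q\rangle}$.

We compare distributions using Jensen's inequality. If $p,\pi$ are probability distributions with $p_j\propto\pi_je^{g_j}$, then

$$
p_i=\frac{\pi_ie^{g_i}}{\sum_j\pi_je^{g_j}}\ \le\ \pi_i\exp\Big(g_i-\sum_j\pi_jg_j\Big). \tag{4}
$$

The main lemma is (2) with a free scale parameter.

**Lemma 2** (Anchor query). *For each $t>0$, the function*

$$
F_t(z)=\log\sum_{j=1}^ne^{\langle k_j,z\rangle}+\frac{\|z\|^2}{2t}
$$

*has a minimizer $z_t\in\mathbb R^d$, and for all $i\in[n]$ and $q\in\mathbb R^d$,*

$$
p_i(q)\ \le\ p_i(z_t)\exp\Big(\frac{\|tk_i+q\|^2}{4t}\Big).
$$

At the minimizer, the attention-weighted mean key equals $-z_t/t$. This makes the anchor cancel when we bound the exponent in (4). The anchor need not be admissible.

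The right scale $t$ is roughly $\|q\|/\|k_i\|$. This ratio is not known in advance, so we average over a grid of scales.

**Lemma 3** (The exponent $(1+b)/2$). *Let $\eta=(1+b)/2$, $M=\lceil1/(4\eta)\rceil$ and $T=\{j/M,\ M/j: j\in[M]\}$. The average of the distributions $p(z_t)$ over $t\in T$ is $(1+1/\eta)\,e^{\eta R^2}$-dominating.*

For $b\ge-1/2$, the grid is just $T=\{1\}$.

For the exponent $b-a$, the argument of Section 2.1 needs the interval of cosines to contain $0$. Tilting the uniform distribution by the key norms shifts the interval so that it does.

**Lemma 4** (The exponent $b-a$). *Let $\delta=b-a$ and $T'=\{\delta\lceil ay/\delta\rceil:0<y\le1\}$. The set $T'$ is finite, and the average of the distributions $\pi^\tau_j\propto e^{\tau R\|k_j\|}$ over $\tau\in T'$ is $(1+1/\delta)\,e^{\delta R^2}$-dominating.*

Lemmas 2–4 are proved in Appendix C.

**Corollary 1** (Upper bound, Item 2). *For all $-1\le a<b\le1$, importance sampling satisfies (1) with at most $\min\{n,\lceil72\kappa^{-1}\varepsilon^{-2}e^{\kappa R^2}\rceil\}$ tokens.*

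*Proof.* Use Lemma 3 if $\kappa=(1+b)/2$, and Lemma 4 otherwise. The resulting distribution depends only on the keys and the parameters. It is $(2/\kappa)e^{\kappa R^2}$-dominating because $\kappa\le1$. Apply Lemma 1. ∎

### 3.2 Lower bound

Theorem 3 holds for every pair $a<b$, so it also gives the lower bound in Item 2. This completes the proof of Theorem 2.

## 4 Open problems

- What is the best dependence on $\kappa$ of the coefficient of $e^{\kappa R^2}$ in the upper bound? Corollary 1 gives $O(1/\kappa)$ for fixed $\varepsilon$.
- Our anchors depend on all the keys. Can an anchor and a sample from its distribution be maintained in small space as tokens arrive?

## A Proofs from Section 2.1

*Proof of Lemma 1.* The size bound is immediate, and the answer is exact if $m\ge n$. Otherwise fix $q\in Q$, and let $A$ and $\widehat A$ be the true and estimated attention. Put

$$
W_\ell=\frac{p_{J_\ell}(q)}{\pi_{J_\ell}},\qquad Y=\frac1m\sum_{\ell=1}^mW_\ell v_{J_\ell},\qquad D=\frac1m\sum_{\ell=1}^mW_\ell .
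$$

Then $\widehat A=Y/D$, $\mathbb EY=A$, $\mathbb ED=1$ and $\mathbb EW_\ell^2=\sum_ip_i(q)^2/\pi_i\le S$. By independence and $\|v_i\|\le1$, both $\mathbb E\|Y-A\|^2$ and $\mathbb E(D-1)^2$ are at most $S/m$.

Now $\widehat A-A=(Y-A)+(1-D)\widehat A$, and $\|\widehat A\|\le1$ because $\widehat A$ is a convex combination of values. Hence $\mathbb E\|\widehat A-A\|\le2\sqrt{S/m}\le\varepsilon/3$. Markov's inequality gives (1). ∎

## B Proofs from Section 2.2

*Proof of Theorem 3.* Fix $i\in[m]$. Group sizes differ by a factor of at most $2$. By (3), the attention mass that $q_i$ places outside group $i$ is therefore at most $2(m-1)/\Gamma\le1/8$. Since $\xi\le1/4$,

$$
\langle u_i,\operatorname{Attn}(K,V,q_i)\rangle\ \ge\ \frac78-\frac\xi8\ >\ \frac34 .
$$

A nonempty summary that misses group $i$ outputs a convex combination of the $u_j$ with $j\ne i$. The inner product of this output with $u_i$ is at most $1/4$, so its error exceeds $1/2\ge\varepsilon$.

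Thus (1) forces the summary to meet each group with probability at least $2/3$. Summing over the groups gives $\mathbb E|I|\ge2m/3\ge\min\{n,\Gamma\}/24$. ∎

## C Proofs from Section 3.1

*Proof of Lemma 2.* The function $F_t$ is smooth and at least $\langle k_1,z\rangle+\|z\|^2/(2t)$, so it attains its minimum at some $z=z_t$. Its gradient vanishes there, which says

$$
\sum_jp_j(z)\,k_j=-z/t .
$$

Apply (4) with $\pi=p(z)$ and $g_j=\langle k_j,q-z\rangle$, and then use $4\langle x,y\rangle\le\|x+y\|^2$:

$$
\log\frac{p_i(q)}{p_i(z)}\ \le\ \frac1t\,\langle tk_i+z,\ q-z\rangle\ \le\ \frac{\|tk_i+q\|^2}{4t}.\qquad∎
$$

*Proof of Lemma 3.* We have $|T|=2M-1\le1+1/\eta$. By Lemma 2, it suffices to find, for each key $k$ and each $q\in Q$, some $t\in T$ with $\|tk+q\|^2/(4t)\le\eta R^2$.

We use only that $k$ and $q$ have norms in $(0,R]$ and cosine at most $b$. The expression $\|tk+q\|^2/(4t)$ is invariant under $(k,q,t)\mapsto(q,k,1/t)$, and $T$ is closed under inversion. So we may assume $\rho:=\|q\|/\|k\|\le1$.

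Take $t=\lceil M\rho\rceil/M\in T$. Then $0\le t-\rho\le1/M\le4\eta$ and $0\le1-\rho/t\le1-\rho$. Hence

$$
\frac{\|tk+q\|^2}{4t\,\|k\|^2}\ \le\ \frac{t^2+2bt\rho+\rho^2}{4t}
\ =\ \frac{t-\rho}4\Big(1-\frac\rho t\Big)+\eta\rho
\ \le\ \eta(1-\rho)+\eta\rho\ =\ \eta .
$$

Since $\|k\|\le R$, the claim follows. ∎

*Proof of Lemma 4.* For $0<y\le1$, the integer $\lceil ay/\delta\rceil$ lies in $[1,\lceil a/\delta\rceil]$ if $a>0$, and in $[a/\delta,0]$ otherwise. So $|T'|\le1+1/\delta$. It suffices to find, for each $q\in Q$, some $\tau\in T'$ with $p_i(q)\le e^{\delta R^2}\pi_i^\tau$ for all $i$.

Write $\|q\|=yR$ and $\|k_j\|=x_jR$, where $x_j,y\in(0,1]$. Let $c_j\in[a,b]$ be the cosine between $k_j$ and $q$, and take $\tau=\delta\lceil ay/\delta\rceil$. Then

$$
p_j(q)\propto\pi_j^\tau e^{g_j},\qquad g_j=R^2x_j(yc_j-\tau).
$$

The interval $[ay-\tau,\ ay-\tau+\delta]$ contains $0$ and every $yc_j-\tau$. It therefore contains every $x_j(yc_j-\tau)$. So the $g_j$ differ from one another by at most $\delta R^2$, and (4) gives the claim. ∎

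**Remark** (Approximate anchors). The functions $F_t$ are strongly convex, and they need not be minimized exactly. At an arbitrary point $z$, the proof of Lemma 2 gives the exponent $\|tk_i+q-t\nabla F_t(z)\|^2/(4t)$. If each anchor satisfies $\sqrt t\,\|\nabla F_t(z)\|\le1/(R+1)$, the exponent in Lemma 3 becomes at most

$$
\Big(\sqrt\eta\,R+\frac1{2(R+1)}\Big)^2\le\eta R^2+1 .
$$

This multiplies the domination constant by at most $e$.
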